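# Tight Semidefinite Bounds on the Spectral Norm of Convolutional Layers Need Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a CNN under a Lipschitz constraint calls for a bound on the spectral norm of a convolution that is tight, cheap and independent of the image resolution. For one-dimensional signals, a small semidefinite program gives the exact resolution-independent value. In this paper, we prove that for images every semidefinite formulation pays polynomially for accuracy. For $3\times3$ kernels with a fixed, sufficiently large number of channels, relative error $\varepsilon$ requires size $\Omega(\varepsilon^{-\kappa})$, where $\kappa$ tends to $1/3$ as the number of channels grows. Size $O(\varepsilon^{-1/2})$ is enough. For large spatial dimension $d$, the optimal size is $\varepsilon^{-\Theta(d)}$. The bound $\Omega(\varepsilon^{-\kappa})$ also holds for the tensor spectral norm of the kernel and for separable quantum states of fixed dimension. In particular, the Helton–Nie conjecture remains false even for $\varepsilon$-approximations of size $\varepsilon^{-o(1)}$.

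## 1 Introduction

The spectral norm of a convolutional layer enters robustness certificates and generalization bounds. The Jacobian of the layer grows with the image, so one wants to control its norm through the kernel alone. Grishina, Gorbunov and Rakhuba [10] do this with the tensor spectral norm of the kernel. For $3\times3$ filters their bound is guaranteed to be within a factor of $3$ of the true value.

How tight can an efficient bound be? A broad model for this question is the class of bounds that can be written as linear matrix inequalities in the kernel and in auxiliary variables. It contains the norms of unfoldings, the maximum over a Fourier grid and sum-of-squares certificates. Such bounds can be imposed as convex constraints on the weights. In one spatial dimension the class contains the exact resolution-independent norm. In two dimensions the standard constructions reach relative error $\varepsilon$ at a size polynomial in $1/\varepsilon$.

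One could hope for much better. The norm is a fixed semialgebraic function of finitely many weights, and auxiliary variables can bring exponential savings. For example, they reduce the number of linear inequalities needed to approximate a disk from about $\varepsilon^{-1/2}$ to $O(\log(1/\varepsilon))$ [2].

In this work, we show that no such saving exists for convolutions. For $3\times3$ kernels with $c\ge834$ channels, the smallest size $N$ of a semidefinite formulation with relative error $\varepsilon$ satisfies
$$\Omega\big(\varepsilon^{-1/3+O(1/c)}\big)\le N\le O\big(\varepsilon^{-1/2}\big).$$
The exponent in the lower bound is always larger than $1/6$, and nothing is assumed about the structure of the formulation. To our knowledge, this is the first fixed convex semialgebraic set shown to have no semidefinite approximations of size polylogarithmic in $1/\varepsilon$.

The proof has two steps. An averaging argument turns an arbitrary small formulation into one with polynomial factors. From these factors we then build a matrix of low rank whose weight is concentrated near the diagonal, which is impossible.

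## 2 Related work

Sedghi et al. [19] computed the singular values of a circular convolution on a Fourier grid, and Delattre et al. [5] bounded the largest one by Gram iteration. Bounds independent of the resolution were obtained from unfoldings [20, 21], from the tensor norm [10] and from oversampling [16]. Gramlich et al. [9] derived linear matrix inequalities by treating a layer as a 2-D linear system. These works construct bounds, whereas we limit all bounds of semidefinite type (Table 1). Obstructions to such formulations in control are studied in [22].

Helton and Nie [12] conjectured that every convex semialgebraic set has an exact semidefinite representation. Scheiderer [18] disproved this, and Fawzi [7] showed that separable states are a counterexample. These results give no rate for approximate representations. Lee, Raghavendra and Steurer [13] and Harrow, Natarajan and Wu [11] proved quantitative lower bounds, but in their results the dimension grows. Ours hold in fixed dimension.

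Several of our tools have earlier sources. Passing from a general semidefinite program to low-degree sums of squares is the strategy of [13]. We carry it out differently, using the classical smoothing property of the Radon transform and factorization in one variable at a time (compare [6]). Our hard kernels are built from the quaternionic module of Ojanguren and Sridharan [14], which underlies Parimala's example [15]. The final rank estimate is the standard one for perturbed identity matrices [1].

**Table 1.** Semidefinite bounds for $3\times3$ kernels with a fixed number $c$ of channels.

| Method | Guaranteed ratio | Size |
|---|---|---|
| One unfolding [20, 21] | $3$ | $O(1)$ |
| Fourier grid [16, 19] | $1+\varepsilon$ | $O(\varepsilon^{-1})$ |
| Grid in one frequency (Section 5) | $1+\varepsilon$ | $O(\varepsilon^{-1/2})$ |
| Any formulation (Theorem 1) | $1+\varepsilon$ | $\Omega(\varepsilon^{-1/3+O(1/c)})$ |

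## 3 Preliminaries and notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^*B)$.

### 3.1 Background on convolutions

A kernel with $d$ spatial dimensions and $c$ channels is a family $K=(K_k)_{k\in\{-1,0,1\}^d}$ of real $c\times c$ matrices. Let $T_n$ be its Jacobian on inputs of side $n$, with stride $1$ and zero or circular padding. Define
$$F_K(\tau)=\sum_kK_ke^{i\langle k,\tau\rangle},\qquad \operatorname{Lip}(K)=\max_{\tau\in[-\pi,\pi]^d}\|F_K(\tau)\|_2 .$$
It is known that $\|T_n\|_2\le\operatorname{Lip}(K)$ [21, Lemma 4], with equality in the limit $n\to\infty$. Thus the norm $\operatorname{Lip}$ is the best resolution-independent bound. Its unit ball is compact, convex and semialgebraic.

### 3.2 Semidefinite bounds and factorizations

A set $\mathcal S$ has a *representation of size $N$* if
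$$\mathcal S=\{K:\ \mathcal L(K,\zeta)\succeq0\text{ for some }\zeta\},$$
where $\mathcal L$ is an affine map into real symmetric $N\times N$ matrices. Several inequalities are combined block diagonally. Let $N_{d,c}(\varepsilon)$ be the least size of a representation of a set $\mathcal S$ with
$$\{\operatorname{Lip}\le1\}\subseteq\mathcal S\subseteq\{\operatorname{Lip}\le1+\varepsilon\}.\tag{1}$$
Any semidefinite bound $b$ with $\operatorname{Lip}\le b\le(1+\varepsilon)\operatorname{Lip}$ gives such a set, namely $\{b\le1+\varepsilon\}$.

A function $S(b,x)$ has a *factorization of size $N$ and error $\varepsilon$* if there are real $N\times N$ matrices $B_b,A_x\succeq0$ with $|\langle B_b,A_x\rangle-S(b,x)|\le\varepsilon$ for all $b,x$.

**Lemma 1 (cf. [8]).** *Let $\mathcal S$ have a representation of size $N$. Let $K_b\in\mathcal S$, and let $\ell_x$ be affine functions that are nonnegative on $\mathcal S$. Then $\ell_x(K_b)$ has a factorization of size $N+1$ and error $0$.*

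*Proof.* Let $U$ be the range of a feasible matrix $\mathcal L(K,\zeta)$ of maximal rank. It contains the range of every feasible matrix, since otherwise averaging would increase the rank. On the affine space where $\mathcal L$ vanishes on $U^\perp$, the inequality restricted to $U$ is strictly feasible. Semidefinite duality gives $\ell_x=\langle A,\mathcal L\rangle+\lambda$ on this space, with $A\succeq0$ and $\lambda\ge0$. Take $A_x=A\oplus\lambda$ and $B_b=\mathcal L(K_b,\zeta_b)\oplus1$ for a feasible $\zeta_b$. ∎

### 3.3 Matrix polynomials

Put $e(w)=(1,e^{iw},\dots,e^{i(D-1)w})^T$. We use the matrix Fejér–Riesz theorem in the following form.

**Lemma 2 ([17]).** *A Hermitian matrix trigonometric polynomial $Q(w)$ in one variable, of degree less than $D$, is positive semidefinite for all real $w$ if and only if $Q(w)=(e(w)\otimes I)^*\,\Gamma\,(e(w)\otimes I)$ for some $\Gamma\succeq0$.*

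We call $\Gamma$ a Gram matrix of $Q$. Its trace is the mean of $\operatorname{tr}Q(w)$.

We also use Bernstein's inequality. If $f$ is an algebraic polynomial of degree at most $L$ with values in a Euclidean space, then
$$\|f^{(j)}(\lambda)\|\le C_jL^j\max_{[-1,1]}\|f\|\qquad\text{for }|\lambda|\le\tfrac12 .\tag{2}$$

## 4 Main results

For an integer $r\ge52$ put
$$\kappa_r=\frac13\cdot\frac{r-31}{r-11}.$$
Then $\kappa_r>1/6$, and $\kappa_r\to1/3$ as $r\to\infty$.

**Theorem 1.** *Let $r\ge52$ and $c\ge16r+2$. There is $\gamma_r>0$ such that for all $0<\varepsilon\le1$,*
$$\gamma_r\,\varepsilon^{-\kappa_r}\le N_{2,c}(\varepsilon)\le34\,c\,\varepsilon^{-1/2}.$$

The upper bound is proved in Section 5. The lower bound rests on the next three lemmas. Implied constants may depend on $r$ and on the numbers of variables and channels. They never depend on $\varepsilon$, $N$, or the parameters $R$ and $D$ introduced below.

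### 4.1 From kernels to factorizations

**Lemma 3.** *Let $\Pi_b(\xi)$ be a family of real symmetric $c'\times c'$ matrix polynomials with coefficients $O(1)$. Suppose that they have degree at most $2$ in each variable and are positive semidefinite on $\mathbb R^d$. If $c\ge2c'$, then the function*
$$(b,(\xi,v))\mapsto v^T\Pi_b(\xi)v,\qquad \xi\in[0,1]^d,\ v\in[0,1]^{c'},$$
*has a factorization of size $N_{d,c}(\varepsilon)+1$ and error $O(\varepsilon)$.*

*Proof.* Substitute $\xi_j=\tan(\tau_j/2)$ and put $\rho(\xi)=\prod_j(1+\xi_j^2)$. The functions $\xi_j^k/(1+\xi_j^2)$, $k=0,1,2$, are trigonometric polynomials of degree $1$ in $\tau_j$. Hence
$$\Theta_b(\tau)=I-\mu\,\Pi_b(\xi)/\rho(\xi)$$
has frequencies in $\{-1,0,1\}^d$. For a small constant $\mu>0$ we have $0\preceq\Theta_b\preceq I$.

Replace each Fourier coefficient $X+iY$ of $\Theta_b$ by $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$, padded with zeros. This gives a real kernel $K_b$. Up to the padding, $F_{K_b}(\tau)$ is unitarily equivalent to $\Theta_b(\tau)\oplus\overline{\Theta_b(-\tau)}$. So $K_b$ belongs to every set $\mathcal S$ satisfying (1).

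Let $\tilde v=(v,-iv,0)/\sqrt2$. The affine function
$$\ell_{\xi,v}(K)=\frac{\rho(\xi)}{\mu}\Big((1+\varepsilon)\|v\|^2-\operatorname{Re}\tilde v^*F_K(\tau)\tilde v\Big)$$
is nonnegative on $\mathcal S$. Since $\tilde v^*F_{K_b}\tilde v=v^T\Theta_bv$, we get $\ell_{\xi,v}(K_b)=v^T\Pi_b(\xi)v+O(\varepsilon)$. Now apply Lemma 1. ∎

### 4.2 A rank bound

Let $R$ be a positive integer, $\delta=1/R$ and $\mathcal I=\{1,\dots,R\}^2$. Let $J_1,J_2$ be the real $4\times4$ matrices of left multiplication by the quaternions $i$ and $j$. They are orthogonal and skew-symmetric, and they anticommute. For real $x,y$ put
$$\alpha=xI+\delta J_1,\quad \beta=yI+\delta J_2,\quad |\alpha|=\sqrt{x^2+\delta^2},\quad|\beta|=\sqrt{y^2+\delta^2}.$$
The matrices $\alpha/|\alpha|$ and $\beta/|\beta|$ are orthogonal, and
$$\alpha\beta-\beta\alpha=2\delta^2J_1J_2.\tag{3}$$
Define an $8\times8$ matrix polynomial of total degree $2$ by
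$$P(x,y)=\begin{pmatrix}|\beta|^2I&\alpha^T\beta\\ \beta^T\alpha&|\alpha|^2I\end{pmatrix}.$$
It is positive semidefinite, because $P=Z^TZ$ for $Z=\big(\tfrac{|\beta|}{|\alpha|}\alpha,\ \tfrac{|\alpha|}{|\beta|}\beta\big)$. It annihilates the vectors $(\alpha^Tg,-\beta^Tg)$, $g\in\mathbb R^4$. For $a,z\in\mathcal I$ and $w\in\mathbb R^8$, let
$$p_{az}(w)=w^TP(\delta z-\delta a)\,w.\tag{4}$$

**Lemma 4.** *Let $L_{az}(w)=\sum_{i=1}^8w_iC_{a,i}G_z$, where $C_{a,i}\in\mathbb C^{N'\times N}$ and $G_z\in\mathbb C^{N\times N}$. Suppose that for all $a,z,w$,*
$$\|L_{az}(w)\|_F^2\le M\big(p_{az}(w)+\delta^3\|w\|^2\big),\qquad\|L_{aa}(e_1)\|_F\ge\delta/2.\tag{5}$$
*Then $N\ge R/(10^4M)$.*

*Proof.* We may assume $M\le R/32$, since $N\ge1$. For a pair $(a,z)$, evaluate $\alpha$ and $\beta$ at $(x,y)=\delta z-\delta a$. Stack the matrices $C_{a,i}G_z$ vertically, into $\Phi_{az}$ for $i=1,\dots,4$ and into $\Psi_{az}$ for $i=5,\dots,8$. Let $4\times4$ matrices act on the stacking index, and define
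$$E_{az}=\alpha\Phi_{az}-\beta\Psi_{az},\qquad \Delta_{az}=\beta^{-1}\Phi_{az}-\alpha^{-1}\Psi_{az}.$$
We estimate the rank and two norms of the block matrix $\Delta=(\Delta_{az})_{a,z\in\mathcal I}$.

*Rank.* If $z_2$ is fixed, then $\beta$ depends only on $a$. So $\beta^{-1}\Phi_{az}$ is a matrix depending only on $a$, multiplied by $G_z$. The block columns with this value of $z_2$ therefore have rank at most $N$, and $(\beta^{-1}\Phi_{az})$ has rank at most $RN$. Fixing $z_1$ treats the other term. Hence
$$\operatorname{rank}\Delta\le2RN.$$

*Frobenius norm.* The $k$-th component of $E_{az}$ is $L_{az}(\alpha^Te_k,-\beta^Te_k)$, and $p_{az}$ vanishes at this vector. Thus (5) gives
$$\|E_{az}\|_F^2\le4M\delta^3(|\alpha|^2+|\beta|^2),\qquad \|\Phi_{az}\|_F^2\le8M|\beta|^2 .$$
By (3),
$$\beta\alpha\,\Delta_{az}=E_{az}-2\delta^2J_1J_2\,\beta^{-1}\Phi_{az}.\tag{6}$$
Consequently,
$$\|\Delta_{az}\|_F^2\le64M\,\frac{\delta^2}{|\alpha|^2}\,\frac{\delta^2}{|\beta|^2}+8M\delta\Big(\frac{\delta^2}{|\alpha|^2}+\frac{\delta^2}{|\beta|^2}\Big).$$
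Since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$, the sum over $z$ is at most $1024M+64M$. Hence $\|\Delta\|_F^2\le1088MR^2$.

*Nuclear norm.* For $z=a$ we have $|\alpha|=|\beta|=\delta$. Then (5) and (6) give $\|\Delta_{aa}\|_F\ge1-\sqrt{8M\delta}\ge1/2$. Deleting the off-diagonal blocks does not increase the nuclear norm, so $\|\Delta\|_*\ge R^2/2$.

The inequality $\|\Delta\|_*^2\le\operatorname{rank}\Delta\cdot\|\Delta\|_F^2$ now yields $N\ge R/(8704M)$. ∎

### 4.3 Polynomial factors

Lemma 4 needs factors that are linear in $w$, while a general factorization may depend on $w$ arbitrarily. We obtain regularity by hiding each coordinate of $w$ in an inner product. For $s,t\in([0,1]^r)^m$ and $u\in[-\pi,\pi]^m$, define $w(s,u,t)\in\mathbb R^m$ by
$$w(s,u,t)_j=u_j+\langle s_j,t_j\rangle/r .$$

**Lemma 5.** *Let $m\ge1$, $r\ge2$, and let $\mathcal I$ be a finite set. Let $p_{az}$, $a,z\in\mathcal I$, be any continuous functions bounded by $O(1)$ on $[-5,5]^m$. Suppose that*
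$$\big((a,s,u),(z,t)\big)\mapsto p_{az}\big(w(s,u,t)\big)\tag{7}$$
*has a factorization of size $N$ and error $\varepsilon\in(0,1]$. Let $D$ be a positive integer with*
$$\eta:=N\,|\mathcal I|^{1/2}D^{\,m-(r+1)/2}\le1 .$$
*Then there are $N\times N$ matrices $G_z$ and complex matrix polynomials $C_a(w)$, of a common shape with $N$ columns and of degree at most $8mD$, such that*
$$\|C_a(w)G_z\|_F^2=p_{az}(w)+O(\varepsilon+\eta)\qquad\text{for all }a,z\in\mathcal I,\ w\in[-1,1]^m .$$

The proof is in Appendix A.

**Proposition 1.** *Let $r\ge52$, $m=8$, and let $p_{az}$ be given by (4). Every factorization of (7) with error $R^{-3}$ has size $N=\Omega(R^{3\kappa_r})$.*

*Proof.* We may assume that $R$ is large. Put $D=\lceil R^{10/(r-11)}\rceil$, so that $R/D^2=\Theta(R^{3\kappa_r})$. We may also assume $N\le R/D^2$. Then
$$\eta\le R^2D^{(11-r)/2}\le\delta^3 .$$
By Lemma 5, the polynomials $H_{az}(w)=C_a(w)G_z$ have degree $O(D)$ and satisfy
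$$\|H_{az}(w)\|_F^2=p_{az}(w)+O(\delta^3)\quad\text{on }[-1,1]^8.$$
Let $L_{az}$ be the part of $H_{az}$ that is homogeneous of degree one. For a unit vector $w$, apply (2) to $\lambda\mapsto H_{az}(\lambda w)$. This gives the first inequality in (5) with $M=O(D^2)$.

For the second inequality, let $f(\lambda)=H_{aa}(\lambda e_1)$. Then $\|f(\lambda)\|_F=\delta|\lambda|+O(\delta^{3/2})$ on $[-1,1]$. By (2), $\|f''\|_F=O(D^2\delta)$ on $[-\frac12,\frac12]$. Taylor's formula at $\lambda=\delta^{1/4}/D$ gives
$$\|f'(0)\|_F\ge\delta-O(\delta^{3/2}/\lambda)-O(D^2\delta\lambda)=\delta\big(1-O(D\delta^{1/4})\big).$$
Since $10/(r-11)<1/4$, this is at least $\delta/2$ for large $R$. Lemma 4 now gives $N=\Omega(R/D^2)$. ∎

*Proof of the lower bound in Theorem 1.* Put $v(t)=(1,t_1,\dots,t_8)\in[0,1]^{8r+1}$. There is a matrix $W=W(s,u)$ with entries $O(1)$ such that $Wv(t)=w(s,u,t)$. Apply Lemma 3 to
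$$\Pi_{a,s,u}(\xi)=W^TP(\xi-\delta a)\,W,\tag{8}$$
and restrict to $\xi=\delta z$ and $v=v(t)$. We obtain a factorization of (7) of size $N_{2,c}(\varepsilon)+1$ and error at most $C\varepsilon$, where $C$ depends only on $r$. For small $\varepsilon$, take $R=\lfloor(C\varepsilon)^{-1/3}\rfloor$ and use Proposition 1. The remaining values of $\varepsilon$ are covered by decreasing $\gamma_r$. ∎

**Remark 1.** Setting weights to zero does not increase the size of a representation. So the lower bound also holds for larger filters and for all $c_{in},c_{out}\ge16r+2$.

**Remark 2.** Theorem 1 concerns the size of a semidefinite constraint on the weights. It does not bound the running time of an arbitrary algorithm that evaluates the norm of one given kernel.

### 4.4 Further consequences

An exact formulation at a given resolution must grow polynomially with that resolution.

**Corollary 1.** *Let $d=2$, $r\ge52$ and $c\ge16r+2$. For zero or circular padding, every representation of $\{K:\|T_n\|_2\le1\}$ has size $\Omega(n^{2\kappa_r})$.*

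*Proof.* By (10) in Section 5, this set satisfies (1) with $\varepsilon=O(n^{-2})$. ∎

In higher dimensions, the cost of a Fourier grid is unavoidable up to a constant factor in the exponent, even for two channels.

**Theorem 2.** *Let $d\ge90$ and $c\ge2$. There are $\gamma_d,C_d>0$ such that for all $0<\varepsilon\le1$,*
$$\gamma_d\,\varepsilon^{-(\lfloor d/3\rfloor-29)/24}\le N_{d,c}(\varepsilon)\le C_d\,c\,\varepsilon^{-(d-1)/2}.$$

*Proof.* See Appendix B for the lower bound and Section 5 for the upper bound. ∎

Finally, let $\|K\|_\sigma$ be the tensor spectral norm used in [10]. It is the largest modulus of the multilinear form $K$ on complex unit vectors. Let $\mathrm{Sep}_c$ be the set of separable states, that is, the convex hull of the matrices $xx^*$ over unit product vectors $x\in\mathbb C^c\otimes\mathbb C^3$.

**Theorem 3.** *Let $r\ge52$ and $c\ge8r+1$. Every representation of $\mathcal S$ has size $\Omega(\varepsilon^{-\kappa_r})$ in each of the following cases.*

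1. *$\mathcal S$ is a set of Hermitian matrices that contains $\mathrm{Sep}_c$ and lies within Frobenius distance $\varepsilon$ of it.*
2. *$\mathcal S\subseteq\mathbb R^{c\times c\times3\times3}$ and $\{\|K\|_\sigma\le1\}\subseteq\mathcal S\subseteq\{\|K\|_\sigma\le1+\varepsilon\}$.*

*Proof.* See Appendix C. ∎

## 5 Computation of the spectral norm

The estimates in this section are standard (compare [16]). We include them to complete the proofs.

Fix all frequencies but one, and let $\lambda$ be the maximum of $\|F_K\|_2$ over the remaining frequency. Let unit vectors $u,v$ attain it. Then $\operatorname{Re}u^*F_Kv$ is a trigonometric polynomial of degree one, bounded by $\lambda$ in modulus and with maximum $\lambda$. Its second derivative is also bounded by $\lambda$. So restricting this frequency to $q$ equally spaced values leaves a maximum of at least
$$\big(1-\pi^2/(2q^2)\big)\lambda .\tag{9}$$

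Let $q=\lceil\pi\sqrt{(d-1)/\varepsilon}\,\rceil$. Define $\mathcal S$ by the conditions
$$\begin{pmatrix}I&F_K(\tau)\\F_K(\tau)^*&I\end{pmatrix}\succeq0$$
for $\tau_1,\dots,\tau_{d-1}$ on the grid and for all $\tau_d$. Applying (9) $d-1$ times shows that $\operatorname{Lip}\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$ on $\mathcal S$, so (1) holds. By Lemma 2, each grid point needs one Hermitian Gram matrix of order $4c$, or a real matrix of order $8c$. Therefore $N_{d,c}(\varepsilon)\le8cq^{d-1}$. This gives the upper bounds in Theorems 1 and 2.

For $d=2$ we also have
$$\|T_n\|_2\ge\big(1-O(n^{-2})\big)\operatorname{Lip}(K).\tag{10}$$
For circular padding this follows from (9). For zero padding, let $\varphi$ be the unit vector with entries proportional to $\sin\frac{\pi j}{n+1}$, $j=1,\dots,n$. Take the images $X_j=\varphi_{j_1}\varphi_{j_2}e^{i\langle j,\tau\rangle}v$ and $Y_j=\varphi_{j_1}\varphi_{j_2}e^{i\langle j,\tau\rangle}u$. Then
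$$Y^*T_nX=\sum_k\Big(\cos\frac{\pi}{n+1}\Big)^{|k_1|+|k_2|}u^*K_kv\,e^{i\langle k,\tau\rangle}.$$
Since $\|K_k\|_2\le\operatorname{Lip}(K)$, maximizing over $\tau$ and unit vectors $u,v$ proves (10).

## 6 Conclusion

We have shown that a semidefinite bound on the spectral norm of a two-dimensional convolution needs size polynomial in the inverse accuracy. The same holds for the tensor norm and for separable states in fixed dimension. Two questions remain open: the exact exponent between $1/3$ and $1/2$ for wide layers, and the smallest number of channels for which a polynomial lower bound holds.

## Appendix A. Polynomial factors

### Proof of Lemma 5

Let $B_{a,s,u}$ and $A_{z,t}$ be the factors.

*Normalization (cf. [3]).* Round $(s,u)$ to a fine grid. At the price of doubling the error, $B$ becomes measurable and takes finitely many values. Compress all matrices to the span of the ranges of these values. If the span is zero, take $C_a=0$. Otherwise we may assume that it is $\mathbb R^N$, and pad with zeros at the end.

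Let $\bar B$ maximize the determinant on the convex hull of the values. First-order optimality gives $\operatorname{tr}(\bar B^{-1}B)\le N$ for every value $B$. Replace $B$ by $N^{-1}\bar B^{-1/2}B\bar B^{-1/2}$ and $A$ by $N\bar B^{1/2}A\bar B^{1/2}$. Inner products are unchanged. Since $\langle\bar B,A\rangle=O(1)$, we now have
$$\operatorname{tr}B\le1,\qquad\operatorname{tr}A=O(N).$$

*Averaging.* Let $X=[0,1]^r\times(\mathbb R/2\pi\mathbb Z)$, with the circle represented by $[-\pi,\pi)$. All $L^2$ norms refer to uniform probability measures and to the Frobenius norm on matrices. For a matrix-valued $f\in L^2(X)$ and $t\in[0,1]^r$, put
$$(\mathcal A_tf)(w)=\int_{[0,1]^r}f\big(s,\,w-\langle s,t\rangle/r\big)\,ds .$$
Let $f_k(s)$ be the $k$-th Fourier coefficient of $f(s,\cdot)$. The $k$-th Fourier coefficient of $\mathcal A_tf$ is
$$g_k(t)=\int f_k(s)\,e^{-ik\langle s,t\rangle/r}\,ds .$$
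For $k\ne0$, Plancherel's theorem in $\mathbb R^r$ gives $\|g_k\|_{L^2}\le(2\pi r/|k|)^{r/2}\|f_k\|_{L^2}$. Also $\|g_0\|_{L^2}\le\|f\|_{L^2}$. Define $\operatorname{tail}_Df(t)=\sum_{|k|\ge D}\|g_k(t)\|_F$. The triangle and Cauchy–Schwarz inequalities yield
$$\|\operatorname{tail}_Df\|_{L^2}=O\big(D^{(1-r)/2}\big)\|f\|_{L^2},\qquad\|\operatorname{tail}_0f\|_{L^2}=O(1)\,\|f\|_{L^2}.\tag{11}$$

*Induction.* Regard $B$ as a function of $a\in\mathcal I$ and $\omega_j=(s_j,u_j)\in X$, $j=1,\dots,m$. Let $B^{(j)}$ be the result of applying $\mathcal A_{t_1},\dots,\mathcal A_{t_j}$ in the variables $\omega_1,\dots,\omega_j$. Put
$$V_j=e(w_j)\otimes\dots\otimes e(w_1)\otimes I_N,\qquad\text{so that }\|V_j\|_2^2=D^j.$$
We construct $t_1,\dots,t_j$ and measurable functions $\Gamma_j\succeq0$ and $E_j\ge0$ of $(a,\omega_{j+1},\dots,\omega_m)$ such that
$$\|B^{(j)}-V_j^*\Gamma_jV_j\|_2\le E_j\ \text{ a.e.},\qquad\|\operatorname{tr}\Gamma_j\|_{L^2}=O(1),\qquad\|E_j\|_{L^2}=O\big(D^{\,j-(r+1)/2}\big).\tag{12}$$
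For $j=0$ take $\Gamma_0=B$ and $E_0=0$.

Suppose that (12) holds for some $j<m$. Freeze $y=(a,\omega_{j+2},\dots,\omega_m)$ and average in $\omega_{j+1}$. Write
$$\lambda(y)=\operatorname{tail}_D\Gamma_j(t),\qquad\lambda'(y)=\operatorname{tail}_0E_j(t).$$
Note that $\|\Gamma_j\|_F\le\operatorname{tr}\Gamma_j$. By (11), Fubini's theorem and Markov's inequality, there is a single $t=t_{j+1}$ for which
$$\|\lambda\|_{L^2(dy)}=O\big(D^{(1-r)/2}\big),\qquad\|\lambda'\|_{L^2(dy)}=O\big(\|E_j\|_{L^2}\big).$$

Let $Q$ be the part of the Fourier series of $\mathcal A_t\Gamma_j$ with $|k|<D$. Then $\|Q-\mathcal A_t\Gamma_j\|_2\le\lambda$ almost everywhere. Since $\mathcal A_t\Gamma_j\succeq0$, the polynomial $Q+\lambda I$ is positive semidefinite. Let $\Gamma_{j+1}(y)$ be its Gram matrix of least Frobenius norm, which exists by Lemma 2. This choice is a semialgebraic function of the coefficients, hence measurable. We have
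$$\operatorname{tr}\Gamma_{j+1}=\int_X\operatorname{tr}\Gamma_j\,d\omega_{j+1}+ND^j\lambda .$$
The last term has $L^2$ norm $O(\eta)$, which proves the trace bound for $j+1$.

The change of variables in $\mathcal A_t$ preserves measure, so we may average the first inequality of (12). Also $\mathcal A_tE_j\le\lambda'$ almost everywhere. Therefore
$$\big\|B^{(j+1)}-V_j^*(Q+\lambda I)V_j\big\|_2\le\lambda'+2D^j\lambda=:E_{j+1}.$$
Here $V_j^*(Q+\lambda I)V_j=V_{j+1}^*\Gamma_{j+1}V_{j+1}$, and $E_{j+1}$ has the required norm. This completes the induction.

*Conclusion.* The functions $\Gamma_m$ and $E_m$ depend only on $a$. The maxima of $\operatorname{tr}\Gamma_m$ and $E_m$ are at most $|\mathcal I|^{1/2}$ times their $L^2$ norms. Let $t=(t_1,\dots,t_m)$ and $G_z=A_{z,t}^{1/2}$.

For $w\in[-1,1]^m$, the numbers $w_j-\langle s_j,t_j\rangle/r$ lie in $[-2,1]$, so no reduction modulo $2\pi$ occurs. Hence $\langle B^{(m)},A_{z,t}\rangle=p_{az}(w)+O(\varepsilon)$. By (12) and continuity,
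$$\|\Gamma_m(a)^{1/2}V_m(w)G_z\|_F^2=p_{az}(w)+O(\varepsilon+\eta)\quad\text{on }[-1,1]^m.$$

Finally, replace each exponential $e^{i\langle k,w\rangle}$ in $V_m$ by its Taylor polynomial of degree $L-1$, where $L=8mD$. Since $|\langle k,w\rangle|\le mD$, each entry changes by at most $(mD)^L/L!\le(e/8)^L\le e^{-L}$. The left-hand side above changes by
$$O\big(N|\mathcal I|^{1/2}D^me^{-8mD}\big)=O(\eta).$$
Let $C_a(w)$ be $\Gamma_m(a)^{1/2}$ times the resulting polynomial matrix. ∎

## Appendix B. Higher-dimensional convolution

### Proof of the lower bound in Theorem 2

The Choi–Lam polynomial
$$g(w)=1+w_1^2w_2^2+w_2^2w_3^2+w_3^2w_1^2-4w_1w_2w_3$$
is nonnegative on $\mathbb R^3$ and is not a sum of squares [4]. Sums of squares of quadratic polynomials form a closed cone. So $g$ has positive distance from this cone in the uniform norm on $[-1,1]^3$.

Let $r=\lfloor d/3\rfloor$ and $m=3$. For $0<\delta\le1$ put $p(w)=\delta^4g(w/\delta)$. As a function of the $3r$ coordinates of $t$, the polynomial $p(w(s,u,t))$ is nonnegative, has coefficients $O(1)$, and has degree at most $2$ in each variable. Lemma 3 with $c'=1$ gives it a factorization of size $N=N_{d,c}(\varepsilon)+1$ and error $C\varepsilon$.

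Fix a small constant $\theta>0$. We may assume that $\varepsilon$ is small. Let $D$ be the largest integer with $C\varepsilon\le\theta^5D^{-12}$, and let $\delta=\theta D^{-3}$. Thus $C\varepsilon\le\theta\delta^4$. Suppose also that $\eta=ND^{(5-r)/2}\le\theta\delta^4$.

Lemma 5 with $|\mathcal I|=1$ gives a matrix polynomial $H$ of degree $O(D)$ with $\|H\|_F^2=p+O(\theta\delta^4)$ on $[-1,1]^3$. Let $H_2$ be its Taylor polynomial of degree $2$ at the origin. Applying (2) along lines through the origin gives
$$\|H(\delta w)-H_2(\delta w)\|_F=O(D^3\delta^3)=O(\theta\delta^2)\qquad\text{for }w\in[-1,1]^3 .$$
Hence $\delta^{-4}\|H_2(\delta w)\|_F^2=g(w)+O(\theta)$ on the cube. The left-hand side is a sum of squares of real quadratic polynomials, which is impossible for small $\theta$.

Therefore $ND^{(5-r)/2}>\theta^5D^{-12}$. This gives $N=\Omega(D^{(r-29)/2})=\Omega(\varepsilon^{-(r-29)/24})$. ∎

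## Appendix C. Tensor norm and separable states

### Proof of Theorem 3

Write $b=(a,s,u)$, and pad the matrices (8) and the vectors $v(t)$ with zeros to dimension $c$. The polynomial (8) has total degree $2$. So
$$\Pi_b(\xi)=\sum_{i,j=0}^2\xi_i\xi_j\Pi_{ij},\qquad\xi_0=1,$$
with real symmetric matrices $\Pi_{ij}=\Pi_{ji}$. By homogeneity and continuity, this sum is positive semidefinite for all $(\xi_0,\xi_1,\xi_2)\in\mathbb R^3$.

Let $Y_b=\sum_{i,j}\Pi_{ij}\otimes e_ie_j^T$. Splitting the second tensor factor into real and imaginary parts shows that
$$x^*Y_bx\ge0\quad\text{for every product vector }x\in\mathbb C^c\otimes\mathbb C^3.\tag{13}$$
The vectors $x_{z,t}=v(t)\otimes(1,\delta z_1,\delta z_2)$ have norm $\Theta(1)$, and $x_{z,t}^TY_bx_{z,t}$ is the function (7). In both cases we factor this function with size $N+1$ and error $O(\varepsilon)$, where $N$ is the size of the representation. Proposition 1 with $R=\Theta(\varepsilon^{-1/3})$ then proves the claim.

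*Case 1.* Apply Lemma 1 to the states $x_{z,t}x_{z,t}^T/\|x_{z,t}\|^2$ and the functions $\rho\mapsto\langle Y_b,\rho\rangle+\varepsilon\|Y_b\|_F$. These functions are nonnegative on $\mathcal S$ by (13). Then multiply by $\|x_{z,t}\|^2$.

*Case 2.* Identify a kernel with its unfolding whose rows are indexed by modes $1$ and $3$. Then $\|K\|_\sigma$ is the maximum of $|x^*Ky|$ over unit product vectors $x,y$. Choose a constant $\mu>0$ with $\mu\|Y_b\|_2\le1/4$ for all $b$, and let $K_b=I-\mu Y_b$.

We check that $\|K_b\|_\sigma\le1$. After a change of phase, $x^*y=1-\nu^2/2\ge0$, where $\nu=\|x-y\|$. By (13),
$$2\operatorname{Re}x^*Y_by\ge-(x-y)^*Y_b(x-y)\ge-\|Y_b\|_2\,\nu^2 .$$
Also $|\operatorname{Im}x^*Y_by|=|\operatorname{Im}x^*Y_b(y-x)|\le\|Y_b\|_2\,\nu$. So the real part of $x^*K_by$ lies in $[-\frac14,\,1-\frac38\nu^2]$, and its imaginary part has modulus at most $\nu/4$. Since $\nu^2\le2$,
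$$|x^*K_by|^2\le\big(1-\tfrac38\nu^2\big)^2+\tfrac1{16}\nu^2\le1 .$$
Thus $K_b\in\mathcal S$. It remains to apply Lemma 1 to these kernels and the functions
$$K\mapsto\mu^{-1}\big((1+\varepsilon)\|x_{z,t}\|^2-x_{z,t}^TKx_{z,t}\big),$$
which are nonnegative on $\mathcal S$ and equal $x_{z,t}^TY_bx_{z,t}+O(\varepsilon)$ at $K_b$. ∎
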